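\documentclass[aps,prx,onecolumn,nofootinbib,a4paper]{revtex4-2}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Universal representation by regularised Boltzmann machines of optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Boltzmann machine is regularised when its weights are Hebbian sums over a list of binary patterns. Grzybowski \emph{et al.} proved that such a machine can approximate any distribution on an inversion-symmetric set of $K$ visible configurations, using $K$ hidden neurons and $K$ patterns which are its only energy minima. We show that about $\sqrt K$ hidden neurons suffice if they may be connected to each other, and that no symmetry is needed. For $V$ visible neurons and small error $\eps$, the optimal number of hidden neurons is of order $\sqrt{K\log(2^V/K\eps)/\log K}$ whenever $K$ exceeds a fixed power of $V+\log(1/\eps)$. The $K$ patterns remain the only local minima, and the graph does not depend on the data. If patterns may be repeated, $O(\sqrt{KV/\log K})$ hidden neurons give arbitrarily small error. For exponentially large datasets this is optimal even among machines with free weights.
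\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Hopfield networks \cite{hopfield} and Boltzmann machines (BMs) \cite{ackley} share an energy function but obtain their weights differently. The former sum outer products of stored patterns, whereas the latter treat weights as free parameters and add hidden neurons. The regularised BMs of Ref.~\cite{rapid} combine the two: their weights are Hebbian sums over patterns which extend to the hidden neurons. If the patterns are the only minima of the energy, then the parameters of the model list all the states that matter at low temperature, and sampling is easy.

Grzybowski \emph{et al.} \cite{source} showed that this is compatible with universality. Their main result (Theorem~2 there) concerns a set $\Omega=-\Omega$ of $K$ configurations of $V$ visible neurons. Every distribution on $\Omega$ is approximated by a regularised BM whose local minima are exactly its $K$ patterns. The machine is a restricted BM (RBM) with $H=K$ hidden neurons.

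Here we determine how many hidden neurons such a representation needs. Assume that $K$ is at least a fixed power of $V+\log(1/\eps)$. We prove that, for any $\Omega$, total variation error $\eps$ is attained with
\begin{equation}\label{eq:main}
H=O\!\left(\sqrt{\frac{KI}{\log K}}\right),\qquad I=\log\frac{2^V}{K\eps},
\end{equation}
and that this order is optimal for $\eps\le1/32$. As in Ref.~\cite{source}, there are exactly $K$ binary patterns, one amplitude multiplies all weights, and the patterns are the only local minima. At fixed error, the number of hidden neurons falls from $K$ to $\Theta(\sqrt K)$ when $K=2^{\alpha V}$ with $0<\alpha<1$. For distributions of full support it falls from $2^V$ to $\Theta(\sqrt{2^V/V})$.

Our machines have connections between hidden neurons, and their size depends on $\eps$. We prove that a saving of this size requires both features. The dependence on $\eps$ disappears if a pattern may occur several times in the Hebbian sum.

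Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} introduces definitions and tools. The construction and the three theorems occupy Section~\ref{sec:proofs}. We comment on them in Section~\ref{sec:discussion} and close with open questions in Section~\ref{sec:summary}.

\section{Related work}\label{sec:related}

Universality of BMs with free weights was established by Younes \cite{younes}. For RBMs, about one hidden neuron per support point suffices \cite{leroux}. For arbitrary distributions this was reduced to $2^{V-1}-1$ \cite{montufaray} and then to $O(2^V\log V/V)$ \cite{montufarrauh}. Reinhart and De les Coves \cite{reinhart} recently separated deep from shallow machines in terms of the targets they represent efficiently. None of these works imposes Hebbian weights. Networks with hidden neurons can also have exponentially many stable states \cite{chaudhuri,kafraj}, but those states are structured and cannot be prescribed freely. For regularised machines and arbitrary data, the best earlier bound we know is that of Ref.~\cite{source}.

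Square-root savings are classical for threshold networks with free weights. Nechiporuk and Lupanov showed that the hardest Boolean functions of $n$ bits need on the order of $\sqrt{2^n/n}$ threshold gates \cite{nechiporuk,lupanov}; Ref.~\cite{horne} gives an analogue for automata. From this literature we borrow the idea of a look-up table read by comparisons, so that one weight carries logarithmically many bits. Simulating an acyclic circuit by a symmetric network, with couplings that weaken towards the output, is also known \cite{gupta}. So are Hebbian recall from orthogonal keys \cite{kohonen}, the attachment of content to a fixed scaffold of stable states \cite{mesh}, and unequal weighting of patterns \cite{marzban}.

The difficulty in our setting is that weights cannot be chosen. The weight between two neurons is their correlation over the patterns, so it is fixed as soon as we decide what they compute. These correlations must carry out the computation, create no other minima, and give the patterns the right energies.

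\section{Preliminaries and notation}\label{sec:prelim}

Logarithms are binary unless written $\ln$, and errors are measured in total variation. A BM has $N=V+H$ spins $s_p=\pm1$ on the vertices of a graph $G$, and energy
\begin{equation}
E(\bm s)=-\sum_{pq\in G}W_{pq}s_ps_q-\sum_p\theta_ps_p .
\end{equation}
It represents the visible marginal of the distribution proportional to $\exp(-E)$. It is \emph{regularised} with patterns $\bm\xi^\eta\in\{-1,1\}^N$, indexed by a set $X$ of size $K$, if for some $A>0$
\begin{equation}\label{eq:hebb}
W_{pq}=A\sum_{\eta\in X}\xi^\eta_p\xi^\eta_q\qquad\text{for all }pq\in G .
\end{equation}
Biases are free. Reference~\cite{source} uses this rule on the complete bipartite graph of an RBM.

A configuration is \emph{stable} if no single flip lowers its energy. The machine is \emph{clean} if every flip from a pattern strictly raises the energy and no other configuration is stable. Cleanness is a finite set of strict conditions, so it survives small perturbations of the energy.

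We specify a neuron $p$ by the function $\eta\mapsto\xi_p^\eta$, or by its \emph{on-set} $\{\eta:\xi^\eta_p=1\}$. Neurons with the same on-set are \emph{copies}. Put $y_p=(1+s_p)/2$. A \emph{literal} $u$ is $y_p$ or $1-y_p$, and $S_u\subseteq X$ is the set where it equals $1$. The Hebbian sum of two literals is
\begin{equation}
w(u,u')=K-2|S_u\triangle S_{u'}| .
\end{equation}
If a quadratic function $\cE$ has interaction part $-\sum_{pq\in G}w(y_p,y_q)y_py_q$, then $4A\cE$ is, up to a constant, the energy of a regularised machine. We build such a function, using each edge once and choosing linear terms freely.

Neurons are added in order. Each comes with a term of $\cE$ involving itself and earlier neurons. Its \emph{margin} is a lower bound for the increase of that term when the neuron is flipped away from a pattern. Its \emph{load} is an upper bound for the change of all other terms when it is flipped. Suppose that margin exceeds load and that the earlier neurons in its term agree with a pattern. Then the energy is strictly lower when the neuron also agrees with that pattern.

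Three kinds of terms recur.
\begin{itemize}
\item If $S_u\subseteq S_{u'}$, the \emph{penalty} $[u\Rightarrow u']=w(u,u')\,u(1-u')$ has the required interaction part and vanishes on all patterns.
\item If $S_u=\bigcap_iS_{u_i}$, the \emph{conjunction} is $\sum_i[u\Rightarrow u_i]-\mu u$. Suppose that each set in the intersection is supplied by copies whose weights $w(u,u_i)$ add up to at least $2\mu>0$. Then the margin is $\mu$. On patterns the term equals $-\mu u$.
\item A \emph{clique} is a set of copies joined pairwise by terms $\frac K2(y-y')^2$, the rest of $\cE$ being symmetric in these copies. They agree in every stable configuration. Indeed, if $y=1$ and $y'=0$, the energy changes for flipping $y$ and for flipping $y'$ add up to $-K$.
\end{itemize}

We use the following published facts.
\begin{enumerate}
\item[(F1)] Every function $\mathbb Z_Q\to\mathbb Z_Q$ whose values sum to zero is a difference of two permutations \cite{hall}.
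\item[(F2)] A non-negative integer square matrix with all row and column sums equal to $m$ is a sum of $m$ permutation matrices \cite{konig}.
\item[(F3)] A finite sequence in the unit ball of a $d$-dimensional normed space can be signed so that all partial sums have norm at most $2d$ \cite{barany}.
\item[(F4)] Counting, comparison, selection by an index, subtraction, and addition of a list of integers have Boolean formulas of fan-in two and depth $O(\log n)$ on inputs of $n$ bits \cite{wegener}.
\end{enumerate}

The data will be stored in arrays with a strong regularity property. Call a $D\times Q$ array over $\mathbb Z_Q$ \emph{balanced} if every row is a permutation and every column contains each symbol $D/Q$ times. Halving the rows and the columns divides an array into four quadrants.

\begin{lemma}\label{lem:arrays}
Let $Q\ge2$ and $D\ge8Q^3$ be powers of two. For any $\mathbb Z_Q$-valued function $f$ on one quadrant, there are balanced arrays $L,L'$ with $L-L'=f$ on that quadrant.
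\end{lemma}
\begin{proof}
Extend each of the $D/2$ rows of $f$ to a full row with zero sum. By (F1) it is a difference of two permutations. Add the same uniformly random constant to both, independently for each row. In either array, the number of occurrences of a given symbol in a given column has mean $D/2Q$ and variance at most $D/2Q$. By Chebyshev's inequality it exceeds $D/Q$ with probability at most $2Q/D$. There are $2Q^2$ such counts, so for some choice none exceeds $D/Q$. For each array, the deficits from $D/Q$ form a $Q\times Q$ matrix with row and column sums $D/2$. Fact (F2) supplies the remaining $D/2$ rows.
\end{proof}

\section{Construction and proofs}\label{sec:proofs}

The machine has the following parts. An address unit and a few latches have exactly $K$ stable states. Registers look up a compressed page of data at the current address. A decoder extracts one configuration from the page, and relays pass it to the visible neurons. Properties~\ref{p:layout}--\ref{p:relay} analyse the parts, and Property~\ref{p:clean} combines them. Theorems~\ref{thm:main} and~\ref{thm:repeat} then give the upper bounds, and Theorem~\ref{thm:lower} the lower bounds.

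Let $c\ge4$ be an absolute integer constant, fixed in Property~\ref{p:decoder}, and put $\gamma=1/(200c)$. Throughout, $K$ is larger than an absolute constant and
\begin{equation}\label{eq:range}
0<\eps\le\tfrac12,\qquad K\le2^V,\qquad V+\log(1/\eps)\le K^\gamma .
\end{equation}
Let $\lambda$ and $R$ be the least powers of two not smaller than $K^\gamma$ and $\sqrt{KI/\log K}$, respectively. Our aim is $H=O(R)$. Write $K=K_0+r$ with $K_0=2^\ell$ and $0\le r<K_0$, and set
\begin{equation}
\Lambda=\lambda^c,\quad Q=\lambda,\quad J=\lambda^2,\quad D=\Lambda^3,\quad Z=\frac{K_0}{RQJ}.
\end{equation}
Then $\Lambda\le K^{0.01}$, $1\le I\le\lambda$, $\ell\le\lambda$ and $\sqrt{K/\lambda}\le R\le2\sqrt{K\lambda}$.

An \emph{address} is an integer $0\le x<K_0$. From most to least significant, its bits form five fields
\[
x=(\beta,b,a,t,j),\qquad\text{taking } R/D,\ Z,\ D,\ Q,\ J\text{ values respectively.}
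\]
The set $X$ consists of the \emph{indices} $(e,x)$ with $e=0$ and $x$ arbitrary, or $e=1$ and $x<r$. We identify a set $C$ of addresses with the set of indices having those addresses, and $|C|$ counts indices. A \emph{subcube} is obtained by fixing some address bits. In particular, a \emph{block} fixes $\beta$ and a \emph{page} fixes $(\beta,b,a,t)$. A quarter of the addresses carries at most $2K/5$ indices. Hence
\begin{equation}\label{eq:strong}
K/5\le w(u,u')\le K\quad\text{if $S_u,S_{u'}$ agree outside a quarter of the addresses.}
\end{equation}

Let $\sigma$ and $\rho$ be the last and next-to-last bits of $j$, and let $\tau,\delta_1,\delta_2$ be three other bits of $j$. We regard these five bits as $\pm1$-valued. Flipping $\sigma$ pairs up all indices except at most one, and flipping $\rho$ pairs up all except at most two. A \emph{signal} is a function $z=\sigma f:X\to\{-1,1\}$ where $f$ is equal on $\sigma$-partners; we say that it \emph{carries} $f$. Every signal satisfies
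\begin{equation}\label{eq:signal}
\Big|\sum_Xz\Big|\le1 .
\end{equation}
Signals are always realised in $120$ copies.

We begin by laying out the data. Let $P$ have support $\Omega$, with $|\Omega|=K$. The \emph{tag} $\nu(\bm v)$ of $\bm v\in\Omega$ is the least non-negative integer such that
\begin{equation}\label{eq:tag}
P'(\bm v):=\frac{\eps}{8K}\exp\big(\eps\nu(\bm v)/8\big)\ge P(\bm v).
\end{equation}
By minimality, $\sum P'\le\exp(\eps/8)+\eps/8\le1+\eps/2$. So the normalisation of $P'$ is within $\eps/2$ of $P$. Also $\nu\le64KP'/\eps^2$, whence $\sum\nu\le128K/\eps^2$. The \emph{word} of $\bm v$ consists of $\bm v$ and $3\lambda$ binary digits of its tag. It has at most $4\lambda$ coordinates, which we write as $\pm1$.

Let $\omega_0$ be the least power of two not smaller than $\sqrt K\Lambda$. The \emph{output slices} are the subcubes of $\omega_0$ addresses obtained by fixing $\sigma$ and the leading address bits.

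\begin{Property}\label{p:layout}
One can assign the words bijectively to the indices, and a string of $T=O(JI)$ bits to each page, so that:
\begin{enumerate}
\item[(i)] each coordinate of the word at $(e,x)$ is a formula of depth $O(\log\lambda)$ in $e$, $j$ and the string of its page, and the formula does not depend on $P$;
\item[(ii)] each coordinate $\zeta:X\to\{-1,1\}$ satisfies $|\sum_C\rho\zeta|\le33\lambda$ whenever $C$ is an output slice or all of $X$.
\end{enumerate}
\end{Property}
\begin{proof}
Sort $\Omega$ as integers and cut it into runs of $\lambda$ elements, the last possibly incomplete. Describe a run by its first element, its successive differences and its tags. Write these in binary with separators, using a constant number of bits per character. One description has $O(\lambda^2)$ bits. The first elements use $O(K)$ bits in total. The differences sum to at most $2^V$ and the tags to at most $128K/\eps^2$. By concavity of the logarithm, all descriptions together have $O(KI)$ bits.

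Write $K=pJ+r'$ with $0\le r'<J$. Set aside the incomplete run, if any, and the $\lfloor r'/\lambda\rfloor$ complete runs with the shortest descriptions. They contain $r'$ words and use $O(JI)$ bits. Deal the other runs cyclically into $p$ piles, in order of decreasing description length. Each pile contains $J$ words. Its length exceeds the average by at most the length of one description, so it is $O(JI)$.

Every page has $J$ or $2J$ indices, except that one has $J+r'$ if $r'>0$. Give each page one or two piles accordingly, and give the exceptional page one pile and the runs set aside. The index $(e,x)$ provisionally receives word number $eJ+j$ of its page, counting from zero.

For each pair of $\rho$-partners we may exchange the two words, recording the choice by one more bit in the page string. An exchange reverses the contribution of the pair to the vector of sums $\sum\rho\zeta$. This contribution has at most $4\lambda$ coordinates and maximum norm at most $2$. Order the pairs by output slice and apply (F3). All partial sums are then at most $16\lambda$. Taking differences and adding at most two unpaired indices proves (ii).

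To recover a word, read its exchange bit, locate the separators by counting, select the relevant numbers, and add at most $\lambda$ of them. This is a bounded number of rounds of the operations in (F4), on $\lambda^{O(1)}$ bits, which proves (i).
\end{proof}

The address unit supplies \emph{address neurons} to the rest of the machine. They come in families of three types. A partition always means a partition of the addresses into subcubes which fix at least two bits.
\begin{enumerate}
\item[(a)] The parts of a partition.
\item[(b)] The \emph{controls} $\{\kappa=\pi\}\cup C$, where $\kappa$ is a fixed address bit, $\pi=\pm1$, and $C$ runs over a partition.
\item[(c)] The \emph{row sets} $\{\beta=\beta_0,\ \sigma\chi(a)=\pi\}$, for all $\beta_0$, all $\pi=\pm1$ and all non-constant characters $\chi$ of $\mathbb F_2^{\log D}$.
\end{enumerate}
Within one family, every address lies in the same number of sets.

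\begin{Property}\label{p:address}
Any list of such families, with at most $K^{0.51}$ members in total, can be realised with $O(\ell K^{0.4})$ auxiliary neurons so that the following holds. Suppose that the rest of $\cE$ involves the unit only through the address neurons and puts load $O(KD)$ on each. Then in every stable configuration the unit is in the state belonging to some address. In such a state, every flip inside the unit raises the energy. The terms of the unit have the same sum at all addresses.
\end{Property}
\begin{proof}
Let $\beta_1$ be the first bit of $\beta$. A \emph{pair set} is a subcube fixing two bits. A \emph{minterm} is a subcube fixing $(\beta_1,a,\sigma)$. A \emph{parity set} fixes $\beta_1$ and $\sigma\chi(a)$ for one non-constant $\chi$. There are $O(D)$ minterms and parity sets. The unit has five levels:
\begin{center}
\begin{tabular}{l|c|c|c}
level & copies & margin at least & load\\ \hline
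address bits & $\lceil K^{0.4}\rceil$ & $K^{1.4}/10$ & $O(\ell K^{1.35})$\\
pair sets & $\lceil K^{0.35}\rceil$ & $K^{1.4}/10$ & $O(K^{1.33})$\\
minterms & $\lceil K^{0.3}\rceil$ & $K^{1.35}/10$ & $O(K^{1.33})$\\
parity sets & $\lceil K^{0.3}\rceil$ & $K^{1.3}/10$ & $O(K^{1.26})$\\
address neurons & $1$ & $K^{1.05}/10$ & $O(K^{1.03})$
\end{tabular}
\end{center}
The copies of each address bit form a clique, and their margin is the cost of one flip from unanimity. A pair set is the conjunction of its two bits. A minterm is a conjunction of pair sets. The complement of a parity set is the conjunction of the complements of the minterms inside it. These conjunctions read all copies of their inputs.

A set of type (a) is an intersection of pair sets, and one of type (c) is an intersection of pair sets and a parity set. The complement of a control is a union of pair sets, so a control is an intersection of their complements. Each address neuron is the corresponding conjunction. It reads $\lceil K^{0.05}\rceil$ copies of each input, and these edges are spread evenly over the available copies.

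Equation~\eqref{eq:strong} applies to every penalty used. For a control this is because it contains half of the addresses, while each input contains three quarters. In every conjunction take $\mu$ equal to $K/10$ times the number of copies read per input. This gives the margins in the table. The load of an auxiliary neuron is at most $K$ times its number of later neighbours. As $D\le K^{0.03}$, this gives the loads.

In a stable configuration the cliques are unanimous and define an address. The other levels follow in order, because margins exceed loads. The same inequalities show that every flip raises the energy. Finally, the number of true conjunctions at each level does not depend on the address, so neither does the sum of their terms.
\end{proof}

We will request only $O(R+\sqrt K)\le K^{0.51}$ address neurons. One use for them is to adjust energies. A function which is $O(KD)$ and constant on the parts of a partition can be \emph{cancelled} on the patterns, by adding that partition as a family of type (a) with suitable linear terms.

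The \emph{latches} supply the bit $e$. Take the coarsest partition into dyadic intervals for which $\{x<r\}$ is a union of parts. It has at most $\ell+2$ parts. For each part $C\subseteq\{x<r\}$, the latch is the signal equal to $-\sigma$ at indices $(1,x)$ with $x\in C$, and to $\sigma$ elsewhere. Its $120$ copies form a clique. Each copy $y$ also has penalties $[y\Rightarrow u]$ and $[1-y\Rightarrow u']$. Here $u$ runs over $600$ copies of the control $\{\sigma=1\}\cup C$, and $u'$ over $600$ copies of $\{\sigma=-1\}\cup C$. At addresses outside $C$, these penalties favour the value $\sigma$ by at least $120K$, by Eq.~\eqref{eq:strong}. At addresses inside $C$ they vanish.

We turn to the memory. Cut each page string into $\lceil T/\log Q\rceil$ symbols of $\mathbb Z_Q$. For fixed $\beta$, $b$ and symbol position, the symbols form a $D\times Q$ array indexed by $(a,t)$. Lemma~\ref{lem:arrays} encodes it by eight balanced arrays, two per quadrant. A \emph{track} is a choice of a value of $b$, a position, and one of the eight. It thus has one balanced array $L_\beta$ for each block. Define $t_i=t_i(\beta,a)\in\{0,\dots,Q-1\}$ by $L_\beta(a,t_i)=i$. For each track, each $i\in\mathbb Z_Q$ and each $o=\pm1$, introduce the \emph{register}
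\begin{equation}\label{eq:register}
z=\sigma\phi,\qquad\phi=\operatorname{sgn}(2t-2t_i+o).
\end{equation}
This signal depends only on $(\beta,a,t,\sigma)$. The registers with $o=1$ and $o=-1$ differ exactly when $L_\beta(a,t)=i$. The number of registers is $16QZ\lceil T/\log Q\rceil=O(KI/(R\log K))=O(R)$.

The \emph{code neurons} are the row sets together with $Q$ copies of each subcube fixing $(\beta,t,\sigma)$. There are $O(R)$ of them, and exactly $D-1+Q$ are on at each address. Each copy $y$ of a register $z$ is joined to all code neurons $u$, by the term
\begin{equation}
-\big(y-\tfrac12\big)F,\qquad F=\sum_uw(u,y)\,u+(D-1+Q)\sum_Xz .
\end{equation}
The next property is the centre of the construction. It says that the Hebbian field reproduces the very comparison which defines the register.

\begin{Property}\label{p:register}
Every register copy has margin at least $\sqrt K\Lambda^2\lambda$. Every code neuron has load $O(KD)$. On the patterns, the sum of the register terms can be cancelled using $O(R)$ address neurons.
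\end{Property}
\begin{proof}
Since $w(u,y)=2\sum_{S_u}z-\sum_Xz$, at address $x$ we have
\[
F=2\sum_{u\text{ on at }x}\ \sum_{S_u}z .
\]
Only the block of $x$ contributes. In every block but at most one, each value of $(a,t,\sigma)$ occurs the same number $n\in\{ZJ/2,ZJ\}$ of times. Consider such a block first. The row set for $\chi$ which is on at $x$ contributes $2n\sigma\chi(a)\sum_{a',t'}\chi(a')\phi(a',t')$. The sum of $\chi(a)\chi(a')$ over non-constant $\chi$ is $D-1$ if $a=a'$ and $-1$ otherwise. Adding the $Q$ other code neurons which are on, we obtain
\[
F=2n\sigma\Big[D\sum_{t'}\phi(a,t')-\sum_{a',t'}\phi(a',t')+Q\sum_{a'}\phi(a',t)\Big].
\]
Because $L_\beta$ is balanced, $t_i$ takes each value for $D/Q$ values of $a'$. Therefore
\[
\sum_{t'}\phi(a,t')=Q-2t_i-1+o,\qquad\sum_{a',t'}\phi(a',t')=Do,\qquad Q\sum_{a'}\phi(a',t)=D(2t+1-Q+o),
\]
and so
\begin{equation}\label{eq:field}
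F=2nD\,\sigma\,(2t-2t_i+o).
\end{equation}
In the exceptional block the multiplicities are within $J$ of some $n\in[ZJ/2,ZJ]$. There Eq.~\eqref{eq:field} holds with an error $O(D^2QJ)$, which is less than $nD$. In all cases $F$ has the sign of $z$, and $|F|\ge nD\ge K_0D/(2RQ)\ge\sqrt K\Lambda^2\lambda$.

A block has $O(KD/R)$ indices. With Eq.~\eqref{eq:signal} this gives $|w(u,y)|=O(KD/R)$, and hence the load.

On a pattern the register terms sum to $-\frac12\sum|F|=O(RnDQ)=O(KD)$. Every row of $L_\beta$ is a permutation, so $t_i$ runs through all values as $i$ does. By Eq.~\eqref{eq:field}, the sum depends only on $(\beta,t)$ outside the exceptional block. Inside that block it depends only on $(a,t,\sigma)$. It is therefore constant on the parts of a partition with at most $RQ/D+2DQ=O(R)$ parts.
\end{proof}

The margin of a register can be far smaller than $K$, while two strongly correlated neurons have a weight of order $K$. Ordinary logic gates attached to the registers could thus overpower them. We compute instead through neurons which are rarely on, and so have small weights to signals.

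A \emph{switch of width} $\omega$, where $K^{0.4}\le\omega\le K^{0.6}$, starts from a set of address bits. Their values cut the addresses into \emph{slices} of $\omega$ addresses each. Each slice has its own address neuron and at most two input signals. Prescribing the values of the inputs cuts the slice into \emph{cells}. We require that every cell has at least $\omega/8$ indices, and that the output of the switch is a signal which is constant on each cell.

For each copy $y$ of the output and each cell we add a \emph{gate} $g$, whose on-set is the cell. It is the conjunction, with $\mu=10\omega$, of the slice neuron and the appropriate literals of all copies of the inputs. The term of $y$ is the sum of $[g\Rightarrow y]$ or $[g\Rightarrow1-y]$ over its gates, according to the value of the output on the cell. A gate is \emph{idle} if the current address is outside its slice. From now on, loads on signals are evaluated with idle gates off.

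\begin{Property}\label{p:switch}
A switch has $O(K/\omega)$ neurons, and its terms have a constant sum on the patterns. Gates have margin $10\omega$ and load $5\omega$, and output copies have margin $\omega/6$. The switch puts load $O(K)$ on a slice neuron and at most $2400\omega$ on a copy of an input. Turning on an idle gate raises the terms of the switch by at least $K/6$, whatever the states of the inputs and outputs.
\end{Property}
\begin{proof}
If $u$ is a literal of a signal and $S_g\subseteq S_u$, then Eq.~\eqref{eq:signal} gives $\big|w(g,u)-2|S_g|\big|\le1$. Since $\omega/8\le|S_g|\le2\omega$, this weight lies in $[\omega/6,5\omega]$. So the $120$ copies of an input have total weight at least $2\mu$. The slice neuron has weight at least $K/5\ge2\mu$. This gives both margins and the load on gates. A slice has at most $480$ gates, which gives the other loads. Turning on an idle gate costs at least $K/5-15\omega$. In each pattern exactly $120$ gates are on, so the terms sum to $-120\mu$.
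\end{proof}

In particular, the output of a switch of width $\omega$ may feed switches of total width $2^{-15}\omega$, using less than half of its margin. We need three arrangements of switches. In each, slices can be narrowed to the desired width by fixing more bits of $(\beta,b)$.

A \emph{source} has no inputs. Its slices fix $\sigma$ and another address bit, and its output carries that bit or a constant.

A \emph{router} has one input per slice, which it copies to the output. Its slices do not fix $\sigma$, so every cell has at least $\omega/2$ indices.

A \emph{table} takes signals $z_1,z_2$ carrying $f_1,f_2$ and produces a signal carrying any prescribed Boolean function $\Psi(f_1,f_2)$. One switch is not enough, because some pair of input values may be rare. For $\pi=\pm1$, use sources and routers to form the signal $z_i^\pi$ equal to $z_i$ where $\tau=\pi$ and to $\sigma\delta_i$ elsewhere. Feed $z_1^\pi,z_2^\pi$ to a \emph{middle switch} with output $\sigma\Psi(\sigma z_1^\pi,\sigma z_2^\pi)$. The two middle switches have the same slices, which fix $\sigma$ but none of $\tau,\delta_1,\delta_2$. The addresses with $\tau\ne\pi$ give every cell at least $\omega/8$ indices. A last router selects the output with $\pi=\tau$.

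A table, without its last router, can also cancel energies which depend on the data. Let $\Gamma$ be a function of the middle slice and of $(z_1,z_2)$, with $|\Gamma|$ at most the middle width $\omega$. In both middle switches, put the linear term $-\Gamma g$ on one gate of each cell. The load on gates rises to at most $6\omega$, still below their margin. On a pattern these terms sum to $-\Gamma(z_1,z_2)-\Gamma(\sigma\delta_1,\sigma\delta_2)$, evaluated in the current slice. The second summand is constant on the parts of a partition with $O(K/\omega)$ parts, and we cancel it as before.

\begin{Property}\label{p:decoder}
For a suitable absolute constant $c$, there is a network of switches with $O(R)$ neurons which produces, for each word coordinate $\zeta$, two signals $z_+,z_-$ such that $\zeta=z_\pm$ where $\sigma=\pm1$. It includes a cancelling table on $(z_+,z_-)$ whose middle slices are the output slices split by $\rho$. Each register and each switch output has load at most half its margin, and each latch copy has load less than $K$. The signals $z_\pm$ have margin greater than $6\omega_0$.
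\end{Property}
\begin{proof}
Let $\omega_1=\Lambda\omega_0$. As $\omega_1\ge RQJ$, we can split $b=(b',b'')$ so that $b'$ takes $K_0/\omega_1$ values. Then $b''$ takes at most $\Lambda^2$ values. Group together the registers which differ only in the value of $b'$ labelling their track. For each group, a \emph{first router} of width $\omega_1$ selects the register matching the current $b'$. Each register is used in one slice of one router. So the first routers have $O(R)$ neurons, and their load $2400\omega_1$ is less than half the margin in Property~\ref{p:register}. A second router, whose slices fix $b''$, can now deliver any specified register of the current $b$.

A symbol of the current page is recovered as follows. Choose two tracks according to the leading bits of $a$ and $t$, find in each the $i$ whose two registers differ, and subtract. The bit $e$ is the disjunction of the bits carried by the latches. By (F4) and Property~\ref{p:layout}(i), $\zeta$ is therefore a formula of depth $O(\log\lambda)$ in address bits and in the values carried by latches and by registers of the current $b$. Let $f_\pm$ be this formula with the constant $\pm1$ substituted for $\sigma$, and put $z_\pm=\pm\sigma f_\pm$.

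Realise each internal node of these formulas by a table. Realise each leaf by a source, a second router, or a router reading a latch. Add the cancelling tables, whose middle width is $\omega_0/2$. Each output of these switches feeds at most two others. Assign widths backwards from the cancelling tables, multiplying by $2^{17}$ at each layer.

Apart from the first routers, there are $\lambda^{O(1)}$ switches, of widths between $\omega_0/2$ and $\lambda^{O(1)}\omega_0$. The exponents do not depend on $c$, since the formulas involve only the leading bit of $a$. Choose $c$ so that there are at most $\sqrt\Lambda$ of these switches and their total width is at most $2^{-15}\omega_1$. The claims about loads and margins follow from Property~\ref{p:switch}. These switches have $O(\sqrt\Lambda K/\omega_0)=O(\sqrt{K/\Lambda})=O(R)$ neurons.
\end{proof}

It remains to attach one \emph{output neuron} for each word coordinate $\zeta$. The first $V$ of them are the visible neurons; the tag outputs are hidden. Since $\Omega$ is arbitrary, $\zeta$ need not have mean near zero, and its weight to a gate could be of order $K$. We use intermediaries which are nearly uncorrelated with $\zeta$.

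For each output slice $C$ and each $\pi=\pm1$, add a \emph{relay} $y$ whose spin is $\zeta$ on $C$ and $\pi\rho$ elsewhere. Its term contains $[y\Rightarrow u]+[1-y\Rightarrow u']$, where $u$ and $u'$ are the controls $\{\rho=\pi\}\cup C$ and $\{\rho=-\pi\}\cup C$. Each coordinate has its own family of controls. The term also contains the couplings $-\frac14w(y_p,y_q)s_ps_q$ between the relay and two copies of $z_C$, the signal $z_\pm$ selected by the value of $\sigma$ on $C$. The term of the output neuron consists of couplings of the same form to all its relays. A relay is \emph{idle} if the current address is outside $C$.

\begin{Property}\label{p:relay}
When its controls are correct, an idle relay strictly prefers its pattern value, whatever the other neurons do. With idle relays at their pattern values, margin exceeds load for the other relays, the output neurons and the copies of $z_\pm$. On the patterns, the sum of the relay and output terms can be cancelled. This stage adds $O(R)$ neurons.
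\end{Property}
\begin{proof}
There are $Y\le\sqrt K/\Lambda$ output slices, so the stage has $O(\lambda Y)=O(R)$ neurons. For $f\in\{\zeta,z_C\}$, the Hebbian sum between $f$ and the relay $(C,\pi)$ is
\begin{equation}\label{eq:relay}
|C|+\pi\sum_{X\setminus C}\rho f .
\end{equation}
The last sum has absolute value at most $\Delta=66\lambda$. For $f=\zeta$ this is Property~\ref{p:layout}(ii). For $f=z_C$, use also that $\rho z_C$ is a signal and that $z_C=\zeta$ on $C$. Note that $\omega_0\le|C|\le2\omega_0$ and $Y\Delta\le\omega_0/4$.

An idle relay is held by a penalty of at least $K/5$, by Eq.~\eqref{eq:strong}, against couplings of total size $O(\omega_0)$. A relay of the current slice has margin $|C|-\Delta$ and load $(|C|+\Delta)/2$.

Multiply the spins of the two relays of a slice by the weights \eqref{eq:relay} and add. On a pattern the result is $2|C|\zeta$ for the current slice, and $2\rho\sum_{X\setminus C}\rho f$ for any other slice. Hence the output neuron has margin at least $\omega_0-Y\Delta>0$, and it has no load. The extra load on a copy of $z_\pm$ is at most $2\omega_0+Y\Delta\le3\omega_0$, which is less than half its margin.

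On a pattern in slice $C$, the terms for $\zeta$ therefore sum to $-\frac32|C|+\Gamma$. Here $\Gamma$ depends only on $C,\rho,z_+,z_-$, and $|\Gamma|\le2Y\Delta\le\omega_0/2$. We cancel the first summand with address neurons and the second with the cancelling table.
\end{proof}

\begin{Property}\label{p:clean}
With all cancellations included, $\cE$ defines a clean regularised machine with $O(R)$ hidden neurons. Its $K$ patterns have equal energy. Its graph depends only on $V$, $K$ and $\eps$.
\end{Property}
\begin{proof}
Every address neuron has load $O(KD)$. So in a stable configuration the address unit encodes some $x$, by Property~\ref{p:address}. By Properties~\ref{p:switch} and~\ref{p:relay}, idle gates and idle relays have their pattern values, and all our load bounds apply.

Consider a latch whose interval does not contain $x$. Its controls favour $\sigma$ by at least $120K$, against less than $61K$ from its clique and its load, so it equals $\sigma$. If $x<r$, exactly one latch remains. Its copies agree, and its two values correspond to $e=0$ and $e=1$. If $x\ge r$, set $e=0$. In either case the address unit and the latches agree with pattern $(e,x)$.

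For every remaining neuron, margin exceeds load. Taking these neurons in the order of construction shows that the configuration is pattern $(e,x)$. Conversely, the same inequalities show that every flip from a pattern raises the energy; for a latch copy the clique alone contributes more than $59K$.

We have checked for each part that its terms are constant on the patterns or have been cancelled. The data entered only through on-sets and linear terms, and never through the choice of edges.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma,C_0>0$ with the following property. For all sufficiently large $K$ and all $V,\eps$ satisfying Eq.~\eqref{eq:range}, there is a graph with $V$ visible neurons and
\[
H\le C_0\sqrt{\frac{K}{\log K}\,\log\frac{2^V}{K\eps}}
\]
hidden neurons on which every distribution $P$ whose support $\Omega\subseteq\{-1,1\}^V$ has size $K$ is represented, with error at most $\eps$, by a regularised BM with $K$ patterns. The machine has exactly $K$ local minima. They are the patterns, and their visible parts are the elements of $\Omega$.
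\end{theorem}
\begin{proof}
Take $E=4A\cE-\eps\nu/8$, where $\nu$ is the integer written on the tag outputs. The second term is linear, so Eq.~\eqref{eq:hebb} holds. For large $A$ the machine is clean. A global minimum of $\cE$ is stable, so by Property~\ref{p:clean} the global minima are exactly the patterns. As $A\to\infty$, the Boltzmann distribution concentrates on them, with weights proportional to $\exp(\eps\nu/8)$. By Eq.~\eqref{eq:tag}, the limiting visible marginal is within $\eps/2$ of $P$.
\end{proof}

Allowing patterns to be repeated makes the size independent of the error.

\begin{theorem}\label{thm:repeat}
Let $\Omega\subseteq\{-1,1\}^V$ have sufficiently large size $K$, with $V+1\le K^\gamma$. There are a graph with $H=O(\sqrt{KV/\log K})$ hidden neurons and $K$ patterns, whose visible parts are the elements of $\Omega$, with the following property. Every distribution on $\Omega$ is approximated arbitrarily well by clean machines in which each of these patterns enters Eq.~\eqref{eq:hebb} with a positive integer multiplicity.
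\end{theorem}
\begin{proof}
Use the construction with $\eps=1/2$ and all tags zero. We add $O(\sqrt K)$ neurons so that the products $\xi_p\xi_q$ over edges, together with the spins $\xi_p$, span all functions on $X$.

Let $C'$ run over the subcubes fixing the first $\lfloor\ell/2\rfloor$ bits. Let $C$ run over the $n=\Theta(\sqrt K)$ subcubes fixing the other bits. Let the decoder also produce a large constant number $m$ of copies of the signal $z=\sigma(-1)^e$, by repeating the formula for $e$, with widths at least $\omega_0$. For each $C'$ and each value of $z$, add a gate $g$ for the corresponding cell of $C'$. It is the conjunction of an address neuron for $C'$ and all $m$ copies, with a common $\mu=\Theta(m\sqrt K)$. As in Property~\ref{p:switch}, these gates put load $O(\sqrt K)$ on each copy, which is negligible against $\omega_0$.

Join each $g$ to all $2n$ controls $u=\{\rho=\pm1\}\cup C$, by the term $-gF_g$ with $F_g=\frac12\sum_uw(g,u)s_u$. Up to sign, the two controls of $C$ have spins $\rho$ and $\rho(1-2\cdot1_C)$. So the new weights are $O(\sqrt K)$, and each control has load $O(K)$. Moreover $\sum_u\xi_u^\eta\xi_u^{\eta'}$ equals $(2n-4)\rho(\eta)\rho(\eta')$, plus $4$ if $\eta,\eta'$ lie in the same $C$. At an address in $C$ we therefore have
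\[
F_g=(n-2)\,\rho\sum_X\rho\,\xi_g+2\sum_C\xi_g .
\]
The first sum has absolute value at most $2$, because $\xi_g$ is equal on $\rho$-partners. Thus $F_g=O(\sqrt K)$, which is less than $\mu$ in absolute value for large $m$. Idle gates are still forced off, and the machine remains clean.

If $g$ is on in pattern $\eta\in C$, then $S_g\cap C=\{\eta\}$, so $\sum_C\xi_g=2-|C|$. The new energy of a pattern is thus a function of $C$ plus a function of $(C',\rho,z)$, both $O(\sqrt K)$. Cancel the first with address neurons. Cancel the second with a bounded number of tables on $(z,z)$, whose middle slices fix $C'$, $\rho$ and $\sigma$ and whose widths are $\Theta(\sqrt K)$. All patterns again have equal energy, and $H=O(R+\sqrt K)=O(\sqrt{KV/\log K})$.

The spins of the two controls $u,u'$ of $C$ sum to $2\cdot1_C$. Hence $(1+\xi_g)(\xi_u+\xi_{u'})/4$ is the indicator of $S_g\cap C$. Every singleton arises in this way, which proves the spanning claim.

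We may assume that $P$ is positive on $\Omega$, and view it as a function on $X$. Define the matrices $M_{\eta,pq}=\xi_p^\eta\xi_q^\eta$ and $\Xi_{\eta,p}=\xi^\eta_p$. Since $M$ and $MM^{\mathsf T}$ have the same range, there are real vectors $\bm d,\bm\theta'$ with $\ln P=MM^{\mathsf T}\bm d+\Xi\bm\theta'$. Starting from $4A\cE$, add $M^{\mathsf T}\bm d$ to the weights and $\bm\theta'$ to the biases. This changes the energy of each pattern by $-\ln P$, and the weights become $\sum_\eta(A+d_\eta)\xi^\eta_p\xi^\eta_q$. For large $A$ the coefficients are positive and the machine is clean, and its marginal tends to $P$ as $A\to\infty$. Finally, approximate the coefficients by rationals and absorb their common denominator into the amplitude.
\end{proof}

The last theorem shows what cannot be improved. In it the graph may depend on the data.

\begin{theorem}\label{thm:lower}
Let $K$ be sufficiently large and assume Eq.~\eqref{eq:range}.
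\begin{enumerate}
\item[(i)] If $\eps\le1/32$, some distribution with support size $K$ requires at least a constant times $\sqrt{KI/\log K}$ hidden neurons in any regularised BM with $K$ patterns and error at most $\eps$, clean or not.
\item[(ii)] Suppose that machines with $N$ neurons approximate every distribution on some $K$-element set arbitrarily well. Then $N(N+1)/2\ge K-1$. If they are regularised with $K$ patterns, counted with multiplicity, then $N\ge K-2$.
\item[(iii)] If $K\le2^{V-1}$, some $K$-element set requires at least a constant times $K/(V\log K)$ hidden neurons in any clean regularised RBM whose $K$ patterns have that set as their visible parts.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $N$ neurons always suffice, padding with isolated neurons if necessary. There are at most $(2K+2)^{N^2}$ choices of a graph together with its Hebbian sums. Fix one. The differences $E(\bm s)-E(\bm s')$ are at most $4^N$ linear forms in $(A,\bm\theta)\in\mathbb R^{N+1}$. Classify parameter vectors by comparing each form with every multiple of $\eps/4$ of absolute value at most $N+1+\ln(2/\eps)$. Since $m$ affine functions on $\mathbb R^{N+1}$ have at most $(2m+1)^{N+1}$ sign patterns, the total number $\mathcal N$ of classes satisfies
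\begin{equation}\label{eq:classes}
\log\mathcal N=O\big(N^2\log K+N\log(1/\eps)\big).
\end{equation}
Two machines in one class have a common ground state. Relative to it, the Boltzmann weights of any configuration either agree within a factor $\exp(\eps/4)$ or are both below $2^{-N}\eps/2$. So the two distributions are within $\eps$, and two targets served by one class are within $3\eps$.

Put $d=\lfloor K/2\rfloor$. On a fixed support, give $d$ pairs of points the probabilities $(1\pm u_i)/K$, with $\bm u\in(-1,1)^d$, and any remaining point probability $1/K$. The distance between two such targets is $\|\bm u-\bm u'\|_1/K$. One class thus serves a subset of a ball of volume $(6\eps K)^d/d!\le2^d(20\eps)^d$. Hence $\mathcal N\ge(20\eps)^{-d}$.

Next consider uniform distributions on $K$-element sets. Two sets served by one class share at least half of their points. So a class serves at most $2^K\binom{2^V}{d}$ of the $\binom{2^V}{K}$ sets, and $\mathcal N\ge5^{-K}(2^V/K)^{K/2}$.

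The first bound gives $K\log(1/\eps)=O(\log\mathcal N)$, and in particular $K=O(\log\mathcal N)$. The second then gives $K\log(2^V/K)=O(\log\mathcal N)$. By Eq.~\eqref{eq:classes}, $KI=O(N^2\log K+NI)$. Since $I,V\le K^\gamma$, the claim follows.

(ii) The visible marginal is a rational function of the exponentials of at most $N(N+1)/2$ parameters. In the regularised case there are finitely many choices of graph and Hebbian sums, and for each the marginal is a rational function of the $N+1$ numbers $\exp A$, $\exp\theta_p$. Rational maps, finite unions and closures do not increase the dimension of semialgebraic sets \cite{bcr}. The distributions on $K$ points have dimension $K-1$.

(iii) We may assume $1\le H\le K$. The stable configurations are determined by the Hebbian sums and by the position of each $\theta_p/A$ relative to the integers of absolute value at most $K^2$. This leaves $2^{O(VH\log K)}$ possibilities, whereas there are $\binom{2^V}{K}\ge2^K$ sets.
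\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The cost of Hebbian weights}
A Hebbian sum over $K$ patterns can hold at most about $\log K$ bits. Theorem~\ref{thm:main} stores on the order of $KI$ bits using $O(KI/\log K)$ pairs of neurons, so it reaches this limit up to a constant factor. Requiring the patterns to be the only minima therefore does not change the order of the size. If $K\ge2^{\alpha V}$ for a fixed $\alpha>0$, Theorems~\ref{thm:repeat} and~\ref{thm:lower}(ii) say more. For every support of that size, $\Theta(\sqrt K)$ hidden neurons are necessary and sufficient for arbitrarily accurate representation, whether the weights are free or are Hebbian sums with repetitions.

\subsection{Depth and unstructured data}
Reference~\cite{source} suggests that deep machines have no advantage over restricted ones when the data have no structure. Measured in neurons, they do. For $K=2^{\alpha V}$ with $0<\alpha<1$ and fixed error, a clean regularised RBM needs at least a constant times $K/\log^2K$ hidden neurons by Theorem~\ref{thm:lower}(iii), against $O(\sqrt K)$ here. The gain comes from the weights between code neurons and registers, whose number is quadratic in $H$.

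\subsection{Sampling and limitations}
The argument for pattern-guided sampling in Ref.~\cite{source} carries over. At low temperature the patterns hold almost all the probability, and every maximal sequence of energy-lowering flips ends at one of them.

We make no claim about retrieval from a visible cue, which is the subject of Theorem~1 of Ref.~\cite{source}. In our machine the hidden state drives the visible neurons. Our results are also asymptotic: $\gamma$ is small and $C_0$ is large, so for datasets of practical size the earlier construction is the smaller one.

\section{Summary and outlook}\label{sec:summary}

We have found the order of the number of hidden neurons that a regularised BM needs to represent an arbitrary distribution on $K$ configurations with its patterns as the only local minima. It is given by Eq.~\eqref{eq:main}, roughly the square root of the earlier bound, and the support need not be symmetric.

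Three questions remain open. One is the optimal size when $K$ is a small power of $V$, outside the range \eqref{eq:range}. Another is whether the same bound holds for a few fully connected layers, or for the complete graph of the classical Hopfield network. The last is whether hidden parts of patterns with comparable efficiency can be found by training.

\end{document}
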